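# Approximate control of the shape of a growing surface by a localized morphogen source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A morphogen is often released by a small group of cells, and yet it governs the form of a whole tissue. We ask which forms can be produced in this way when a closed surface in $\mathbb R^3$ moves along its normal, with a speed set by a signal that diffuses, reacts and is diluted on the surface. We assume that there is a concentration at which the reaction vanishes and the speed has a simple zero.

We prove that a source of variable sign, distributed on an arbitrarily small open set of cells, can make a connected surface initially at rest follow any prescribed smooth deformation. Any accuracy in any $C^k$ norm is achieved if enough time is allowed, and the concentration stays close to its rest value. The missing directions of growth come from iterated Lie brackets between growth and diffusion. The same statement is false for curves.

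## INTRODUCTION

Morphogens spread through a tissue from the cells that secrete them, and make the tissue grow. Growth changes the geometry, and with it the way the signal spreads. Pouradier Duteil, Rossi, Boscain and Piccoli [2] formalized this feedback under the name of *Developmental Partial Differential Equations*, and asked which shapes can be reached by acting on the source alone. They stated an approximate controllability result in $L^2$ for a symmetric curve growing radially, and left higher dimensions for future work.

Rossi, Pouradier Duteil, Yakoby and Piccoli [1] then defined a Lie bracket between growth and diffusion, and showed that it does not vanish. They suggested that such brackets should describe the attainable shapes. Well-posedness of related growth models is studied in [3], [4]. We know of no earlier controllability theorem for the coupled problem on a surface.

In this paper we carry out the program of [1] for closed surfaces growing along their normal. When growth is slow, the normal speed solves an elliptic equation away from the source, so very few deformations are directly available. However, this equation changes with the shape, and a cycle of the source leaves a net deformation. We show that these effects generate a dense set of directions at every surface. We then deduce global approximate tracking, in large time, for the full parabolic system near a rest concentration (Theorem 1).

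Several of our tools have earlier origins. Chow–Rashevskii theorems with dense brackets appear in [5], [6], and brackets of unconstrained normal fields in [7]. Our manifold of shapes follows the method of Ebin and Marsden [8]; see [9] for contact and Legendrian versions. The passage from slow motions to the parabolic equation adapts the quasi-static deformations of Coron and Trélat [10].

The first bracket leads to a linearized Calderón problem. The closest results are those of Guillarmou and Tzou [11] on connections over Riemann surfaces, and the recent works [12], [13], which also study separate solutions on a product manifold. We need density in a high Sobolev norm, for coefficients that are no smoother than this norm. We prove it by combining the derivatives of Bers [14] with the approximation method of Hörmander and Wermer [15].

Section I presents the model, the main theorem and the manifold of shapes. Section II proves the density result. Section III computes the brackets and shows that they generate. Section IV returns to the parabolic system.

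## I. DESCRIPTION OF CONTROLLED MORPHOGENESIS

Let $M$ be a compact, connected, oriented smooth surface without boundary, whose points label the cells. An immersion $X:M\to\mathbb R^3$ defines a metric $g$, an area form $\mathrm{vol}$, a unit normal $\nu$, and a shape operator $A$ by $d\nu=dX\circ A$. We set $H=\operatorname{tr}A$. The operators $\nabla,\operatorname{div},\Delta$ are those of $g$. The shape $X$ and the concentration $\rho$ evolve by

$$\partial_tX=F(\rho)\nu,\qquad \partial_t\rho+HF(\rho)\rho=\Delta\rho+R(\rho)+h. \tag{1}$$

This is the transport-diffusion equation of [1] for the measure $X\#(\rho\,\mathrm{vol})$, with the local growth law $v=F(\rho)\nu$, a reaction $R$ and a control $h$. We assume that $F,R$ are smooth and that, for some $c\in\mathbb R$,

$$F(c)=R(c)=0,\qquad F'(c)\neq0. \tag{2}$$

Thus every shape with $\rho=c$ is at rest. No stability is assumed. A solution is *classical* if $X,\rho\in C^1([0,T];C^4(M))$ and each $X(t)$ is an immersion.

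**Theorem 1.** *Assume (2). Let $\omega\subset M$ be open and nonempty, let $(X^s)_{s\in[0,1]}$ be a smooth path of smooth immersions, and let $k\ge4$ and $\delta>0$. There exist $T_0,C$ with the following property. For every $T\geq T_0$ there is a control $h\in C([0,T];C^k(M))$, supported in $\omega$ at all times, for which (1) has a unique classical solution with $X(0)=X^0$, $\rho(0)=c$, and*

$$\|X(t)-X^{t/T}\|_{C^k}<\delta,\qquad \|\rho(t)-c\|_{C^k}+\|h(t)\|_{C^k}\le C/T \tag{3}$$

*for all $t\in[0,T]$.*

The position of every cell is controlled, including the cells of the source. If $c>0$, the concentration is positive for large $T$. If the $X^s$ are embeddings and $\delta$ is small, so are the $X(t)$. By Alexander's theorem, every smoothly embedded sphere can therefore be grown, approximately, from a round one.

**Remark 2.** The theorem fails for plane curves. With $F(\rho)=\rho-c$ and $R=0$, a curve satisfies
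$$\partial_t(H\,\mathrm{vol})=-\Delta\rho\,\mathrm{vol},\qquad \partial_t(\rho\,\mathrm{vol})=(\Delta\rho+h)\mathrm{vol}.$$
Hence $(\rho+H)\mathrm{vol}$ is conserved outside $\omega$. If $c>0$ and $\omega$ is a small arc, a circle cannot even follow its own dilation in the sense of (3).

### A. Uniqueness of solutions to (1)

**Lemma 3.** *Given $h\in C([0,T];C^1)$ and initial data, there is at most one classical solution.*

*Proof.* Put $p=dX(\nabla\rho)$, $z=(X,\nu)$ and $y=(\rho,p)$. Then $\partial_tz=(F(\rho)\nu,-F'(\rho)p)$. Apply Bochner's formula to $p_i=\nabla X_i\cdot\nabla\rho$, and use $\Delta X=-H\nu$. This gives a system
$$\partial_ty=\Delta y+B(t,x,z,\partial z,\partial^2z,y,\partial y),$$
where $B$ is smooth apart from terms linear in $h,\partial h$, whose coefficients depend only on $\partial X$.

Let $(\tilde z,\tilde y)$ be the difference of two solutions. Test its second equation with $\tilde y$, and integrate the terms containing $\partial^2\tilde z$ by parts. As long as the solutions are close,
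$$\tfrac{d}{dt}\big(\|\tilde z\|_{H^1}^2+\|\tilde y\|_{L^2}^2\big)+C^{-1}\|\tilde y\|_{H^1}^2\le C\big(\|\tilde z\|_{H^1}^2+\|\tilde y\|_{L^2}^2\big).$$
Gronwall's inequality concludes. ∎

### B. The manifold of shapes

Fix an even integer $m\ge k+8$. Let $\mathcal E=H^m(M;\mathbb R^3)^2$, and let $\mathcal N\subset\mathcal E$ be the set of pairs $z=(X,\nu)$ formed by an immersion and its normal.

Each $z\in\mathcal N$ makes $M$ a Riemann surface $\Sigma$, on which $X$ gains one derivative. Indeed, the surface is locally a graph whose gradient is a smooth function of $\nu$. The graph is therefore of class $H^{m+1}$, and isothermal coordinates are $H^{m+1}$ functions of the graph coordinates. In a holomorphic coordinate $\zeta$ we thus have
$$g=\Lambda|d\zeta|^2,\qquad X\in H^{m+1},\quad \Lambda\in H^m,\quad A\in H^{m-1}.$$

The identity $M\to\Sigma$ is an $H^m$ diffeomorphism, so $H^j(M)=H^j(\Sigma)$ for functions when $0\le j\le m$. The space $H^{m+1}$, and Sobolev spaces of tangent fields, always refer to $\Sigma$. The pairing $\langle\cdot,\cdot\rangle$ extends that of $L^2(\mathrm{vol})$. For $W:M\to\mathbb R^3$ we write $\operatorname{div}_XW=g^{ij}\partial_iX\cdot\partial_jW$.

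**Lemma 4.** *The set $\mathcal N$ is a smooth submanifold of $\mathcal E$. Its tangent vectors $\xi=(Z,W)$ have the form*
$$Z=dX(Y)+w\nu,\qquad W=dX(AY-\nabla w).$$
*The map $\xi\mapsto Y$ is onto the $H^m$ vector fields. Its kernel consists of the normal vectors*
$$\mathbf n(u)=(u\nu,-dX(\nabla u)),\qquad u\in H^{m+1}.$$
*The operator $\mathbf v(z)r=\mathbf n((1-\Delta)^{-1}r)$ extends to a smooth map from a neighborhood of $\mathcal N$ into $\mathcal L(H^{m-1},\mathcal E)$.*

*Proof.* Let $\mathcal B$ be the Hilbert space of 1-forms $\beta$ on $M$ with $\beta,d\beta\in H^{m-1}$. Locally, $\mathcal N$ is the zero set of
$$(X,N)\mapsto(N\cdot dX,\ |N|^2-1)\in\mathcal B\times H^m.$$
This map is smooth, because $d(N\cdot dX)=\sum dN_i\wedge dX_i$. Consider the smooth family of operators $\mathcal T(X,N):\mathcal E\to\mathcal B\times H^m(M;\mathbb R^3)\times H^{m-1}$ given by
$$(Z,W)\mapsto\big(W\cdot dX+N\cdot dZ,\ \ Z+(N\cdot W-N\cdot Z)N,\ \ \operatorname{div}_XW+N\cdot Z\big).$$

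We claim that $\mathcal T(z)$ is invertible for $z\in\mathcal N$. Prescribe its value $(\beta,V,r)$. The second component determines $Y$ and $\nu\cdot W$ in $H^m$. The first gives $W\cdot dX=\beta-dw+(AY)^\flat$. The third becomes
$$(1-\Delta)w=r-H\,\nu\cdot V-\operatorname{div}(\beta^\sharp+AY)\in H^{m-2},$$
which has a unique solution $w\in H^m$. The form $W\cdot dX=\beta-\nu\cdot dZ$ then has both its differential and its divergence in $H^{m-1}$. It is thus of class $H^m$ on $\Sigma$, so $W\in H^m$.

The claim shows that the defining map is a submersion and that $\mathbf v(z)r=\mathcal T(z)^{-1}(0,0,r)$. All the assertions follow. ∎

From now on, we replace $\omega$ by a smooth disc whose closure lies in the original set, and put $\Omega=M\setminus\bar\omega$. A function in $H^j$, $0\le j\le m-1$, that vanishes on $\Omega$ is a limit of functions supported in $\omega$. It is therefore annihilated by every element of $H^{-j}$ that vanishes on $\omega$.

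## II. PRODUCTS OF STEADY SIGNALS

Set
$$a=cF'(c),\qquad q=aH-R'(c),\qquad L=\Delta-q.$$
If $F(\rho)=\varepsilon u$ and $s=\varepsilon t$, then (1) reduces at leading order to $\partial_sX=u\nu$, with $Lu=0$ on $\Omega$. In this section we fix $z\in\mathcal N$ and study these steady signals. For $O\subset\Sigma$, let
$$\mathcal U(O)=\{u\in H^{m+1}:\operatorname{supp}Lu\subset O\}.$$

### A. Derivatives of steady signals

**Lemma 5.** *Let $O$ be open and nonempty.*

*(i) For each $e\in H^{m-1}$ there is $v\in H^{m+1}$ with $\operatorname{supp}(Lv-e)\subset O$.*

*(ii) A continuous linear functional on $H^{m+1}$ that vanishes on $\mathcal U(O)$ equals $\langle\phi,L\,\cdot\rangle$ for a unique $\phi\in H^{1-m}$ vanishing on $O$.*

*Proof.* The operator $L:H^{m+1}\to H^{m-1}$ is Fredholm, with range $(\ker L)^\perp$. By unique continuation, a basis of $\ker L$ has a biorthogonal family in $C_c^\infty(O)$. This gives (i).

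In (ii), the functional vanishes on $\ker L$, so it has the form $\langle\phi,L\,\cdot\rangle$. Add to $\phi$ the unique element of $\ker L$ that makes it annihilate the biorthogonal family. Then $\phi$ vanishes on $O$. ∎

Steady signals have limited regularity, but their derivatives in the sense of Bers [14] exist to every order.

**Lemma 6.** *Let $O$ be open and nonempty, $x_0\notin\bar O$ and $n\ge1$. On a small coordinate disc $D\ni x_0$ there are continuous real-linear maps $u\mapsto u^{[j]}$ from $\mathcal U(O)$ to $H^{m+1}(D;\mathbb C)$, with $u^{[0]}=u$ and*
$$du=\Gamma_0u+\operatorname{Re}(u^{[1]}d\zeta),\qquad du^{[j]}=\Gamma_ju^{[j]}+u^{[j+1]}d\zeta\quad(1\le j\le n). \tag{4}$$
*The $\Gamma_j$ are 1-forms of class $H^m$ with values in real-linear maps. Moreover, there are $u_1,\dots,u_{2n+1}\in\mathcal U(O)$ such that the vectors $(u_i^{[0]},\dots,u_i^{[n]})$ form a real basis of $\mathbb R\times\mathbb C^n$ at every point of $\bar D$.*

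*Proof.* We first work with local solutions of $Lu=0$, shrinking the disc when necessary. Take a positive solution $u_0$, and set $\Gamma_0=d\log u_0$ and $u^{[1]}=2u_0\partial(u/u_0)$. Then $Lu=0$ is equivalent to
$$\bar\partial u^{[1]}=-(\partial\log u_0)\overline{u^{[1]}}.$$
Conversely, for each solution $w$ of this equation the form $\operatorname{Re}(w\,d\zeta)/u_0$ is closed. Hence $w=u^{[1]}$ for a solution $u$ with arbitrary value at $x_0$.

Consider now any Vekua equation $\bar\partial w=\mathcal Qw$, with $\mathcal Q$ real-linear and of class $H^m$. A Neumann series for the Cauchy transform gives local solutions close to $1$ and to $i$. They form a real frame $\mathcal W\in H^{m+1}$. Put $\Gamma=d\mathcal W\,\mathcal W^{-1}$.

A function $w$ solves the equation exactly when $dw-\Gamma w=\mathcal W\,d(\mathcal W^{-1}w)$ has the form $w'd\zeta$. Closedness of $\mathcal W^{-1}(w'd\zeta)$ reads
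$$d(w'd\zeta)=\Gamma\wedge(w'd\zeta).$$
This is again a Vekua equation with $H^m$ coefficients, so $w'\in H^{m+1}$. Each of its solutions comes from a solution $w$ with arbitrary value at $x_0$. Iteration gives (4), and local solutions with arbitrary values of $u^{[0]},\dots,u^{[n]}$ at $x_0$.

It remains to approximate these solutions by elements of $\mathcal U(O)$. If $f\in L^2(D)$ is orthogonal to $\mathcal U(O)$, Lemma 5 gives $f=L\phi$ with $\phi=0$ on $O$. By unique continuation, $\phi=0$ outside $\bar D$. Thus $f$ is orthogonal to all solutions defined near $\bar D$. This gives approximation in $L^2(D)$, and interior estimates give convergence of the $u^{[j]}$ on a smaller disc. ∎

Let $d(x,y)$ denote the distance. Integrating (4) along segments shows that, for $r\le n$, one has $u(y)=O(d(x,y)^{r+1})$ exactly when $u^{[j]}(x)=0$ for $j\le r$. In that case, locally uniformly in $x$,
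$$|u(y)|+d(x,y)|du(y)|\le C\|u\|_{H^{m+1}}d(x,y)^{r+1}. \tag{5}$$

For a finite family $u_i\in\mathcal U(O)$ and real functions $c_i$ compactly supported in $D$, define the *moments* $\mathsf m_j(c)=\sum_ic_iu_i^{[j]}$. With the basis of Lemma 6, any test functions can be realized as the moments of order at most $n$, with $c_i\in H^{m+1}$. By (4), for $l=1,2$,
$$\mathsf m_j(\partial_lc)=(\partial_l-\Gamma_j(\partial_l))\mathsf m_j(c)-(\partial_l\zeta)\,\mathsf m_{j+1}(c), \tag{6}$$
where one takes the real part of the last term if $j=0$.

Suppose that $r<n$, that $\mathsf m_j(c)=0$ for $j\le r$, and that $\mathsf m_{r+1}(c)=f$. Then (6) gives
$$\sum u_i\,dc_i=-\sum c_i\,du_i=-\operatorname{Re}(f\,d\zeta)\qquad\text{if }r=0, \tag{7}$$
$$\sum du_i\otimes dc_i=-\operatorname{Re}(f\,d\zeta^2)\qquad\text{if }r=1. \tag{8}$$
If $r\ge1$, apply (6) twice and use $(\partial_1\zeta)^2+(\partial_2\zeta)^2=0$. This gives
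$$\mathsf m_j(Lc)=0\quad(j<r),\qquad \Lambda\,\mathsf m_r(Lc)=-4\bar\partial f+\mathcal Q_rf, \tag{9}$$
with $\mathcal Q_r$ real-linear and of class $H^m$.

### B. Density of the currents

Define the current $J(u,v)=u\nabla v-v\nabla u$. It satisfies $\operatorname{div}J(u,v)=uLv-vLu$. The currents of steady signals are thus divergence free away from the source. We show that they satisfy no other linear constraint.

**Proposition 7.** *Let $\alpha$ be a continuous linear functional on $H^m$ vector fields, with $\alpha(J(u,v))=0$ for all $u,v\in\mathcal U(\omega)$. Then $\alpha(Y)=\langle\psi,\operatorname{div}Y\rangle$ for some $\psi\in H^{1-m}$ vanishing on $\omega$.*

*Proof.* Since $J(u,fu)=u^2\nabla f$, taking $u$ supported in $\omega$ shows that $\alpha$ vanishes on $\omega$. Fix a coordinate disc $O$ with $\bar O\subset\omega$, and put $\Sigma'=\Sigma\setminus\bar O$. For $u\in\mathcal U(O)$, Lemma 5 defines $\Pi u\in H^{1-m}$, vanishing on $\omega$, by
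$$\alpha(J(u,v))=\langle\Pi u,Lv\rangle\qquad(v\in H^{m+1}). \tag{10}$$
We shall prove that $\Pi$ is a multiplication operator.

Say that $\Pi$ has *order at most $r$* on an open subset of $\Sigma'$ if $\sum\langle\Pi u_i,e_i\rangle=0$ whenever the $e_i\in H^{m-1}$ are compactly supported in that subset and, for every $x$,
$$E(x,y):=\sum_ie_i(x)u_i(y)=O(d(x,y)^{r+1})\quad\text{as }y\to x.$$
This is a local property. In a disc of Lemma 6 with $n>r$, the condition on $E$ says that $\mathsf m_j(e)=0$ for $j\le r$. Hence the property means that
$$\Pi u=\sum_{j\le r}\operatorname{Re}(p_ju^{[j]}),\qquad p_j\in H^{1-m}_{\rm loc}(D). \tag{11}$$

*Step 1: a weighted estimate on $\Sigma'\times\Sigma'$.* Remove from $\Sigma$ a point of $O$. The resulting open Riemann surface has a holomorphic embedding $\iota$ in $\mathbb C^3$ and a holomorphic 1-form without zeros. In this step we use the flat metric of this form and its dual vector fields $\partial,\bar\partial$. Then $L=b^{-1}(\partial\bar\partial-p)$, with $b,b^{-1},p$ bounded in $C^1(\Sigma')$. Put
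$$\Phi=\varepsilon^{-2}|\iota(x)-\iota(y)|^2+\kappa(|\iota(x)|^2+|\iota(y)|^2).$$
We claim that, for a fixed large $\kappa$ and all $\varepsilon>0$, there is a function $V$ with
$$L_xV=E,\quad L_yV=0,\quad \int|V|^2e^{-\Phi}\le C\int(|E|^2+|d_yE|^2)e^{-\Phi}, \tag{12}$$
where $C$ does not depend on $\varepsilon$.

Write $\mathbf D(v_1,v_2)=(\partial v_1-v_2,\ \bar\partial v_2-pv_1)$. On functions with values in $\mathbb C^2\otimes\mathbb C^2$, the operators $\mathbf D_x$ and $\mathbf D_y$ commute. They define a complex
$$T\mathbf V=(\mathbf D_x\mathbf V,\mathbf D_y\mathbf V),\qquad T'(\mathbf f_1,\mathbf f_2)=\mathbf D_x\mathbf f_2-\mathbf D_y\mathbf f_1,$$
which we take with maximal domains in $L^2(e^{-\Phi})$.

Its principal part $(T_0,T_0')$ is the direct sum of four Dolbeault complexes, obtained by giving each factor $\Sigma'$ its complex structure or the conjugate one. The product is Stein for each structure. The function $|\iota(x)-\iota(y)|^2$ is plurisubharmonic for each of them: either it is the squared norm of a holomorphic map, or its cross term is pluriharmonic. So the Levi form of $\Phi$ is at least $c_0\kappa$, with $c_0>0$.

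Under this bound, Hörmander's theorem [16, Ch. VIII, Theorem 6.5] says that each $\bar\partial$-closed form $f$ of type $(2,1)$ or $(2,2)$ equals $\bar\partial v$ with $c_0\kappa\|v\|^2\le\|f\|^2$. The canonical bundle is isometrically trivial, so the same holds for types $(0,1)$ and $(0,2)$. Splitting $\mathbf f$ along $\ker T_0'$ and its orthogonal complement, we obtain
$$c_0\kappa\|\mathbf f\|^2\le\|T_0^*\mathbf f\|^2+\|T_0'\mathbf f\|^2$$
on the common domain.

The differences $T-T_0$ and $T'-T_0'$ are multiplications, bounded independently of $\Phi$. For large $\kappa$, therefore, $\|\mathbf f\|^2\le\|T^*\mathbf f\|^2+\|T'\mathbf f\|^2$. It follows that every $\mathbf f\in\ker T'$ equals $T\mathbf V$ with $\|\mathbf V\|\le\|\mathbf f\|$. Apply this to
$$\mathbf f_1=\sum(0,be_i)\otimes(u_i,\partial u_i),\qquad \mathbf f_2=0.$$
Then $V=\operatorname{Re}\mathbf V_{11}$ satisfies (12).

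*Step 2: $\Pi$ has finite order.* Let $r>m$. Suppose that the $e_i$ are supported in a disc of Lemma 6, and that $\mathsf m_j(e)=0$ for $j\le r$. By (5) and (6),
$$|E|+|d_yE|\le Cd(x,y)^r,\qquad|\partial_x^\beta E|\le C|\partial^\beta e(x)|\,d(x,y)^{r+1-|\beta|}\quad(|\beta|\le m-1).$$
For every disc $B\subset\Sigma'$ of radius $2\varepsilon$, these bounds and (12) give
$$\|V\|_{L^2(B\times B)}+\|E\|_{H^{m-1}(B)\otimes L^2(B)}\le C\varepsilon^{r-m}.$$
Here $\otimes$ is the Hilbert tensor product.

Apply rescaled interior estimates, first in $x$ and then in $y$. They bound $V$ in $H^{m+1}\otimes H^{m+1}$ on the discs of half the radius, with a loss of a power of $\varepsilon$ depending only on $m$. Restriction to the diagonal is bounded from $H^m\otimes H^m$ to $H^m$, since $m>1$. Put $JV=(\nabla_xV-\nabla_yV)|_{x=y}$, and cover a fixed neighborhood of $\Sigma\setminus\omega$ by $O(\varepsilon^{-2})$ discs. We obtain
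$$|\alpha(JV)|\le C\varepsilon^{r-r_0},$$
where $r_0$ depends only on $m$.

Choose $v_i\in H^{m+1}$ with $Lv_i-e_i$ supported in $O$. The function $V-\sum v_i\otimes u_i$ solves the homogeneous equation in each variable. It therefore lies in $\mathcal A\otimes\mathcal A$, where $\mathcal A\subset L^2(\Sigma')$ is the closed space of solutions.

By the same interior estimates, $\alpha\circ J$ is continuous on $\mathcal A\otimes\mathcal A$. It vanishes on products, since elements of $\mathcal A$ can be cut off inside $\omega$ to give elements of $\mathcal U(\omega)$. Consequently
$$\sum\langle\Pi u_i,e_i\rangle=\sum\alpha(J(u_i,v_i))=\alpha(JV).$$
Taking $r>r_0$ and letting $\varepsilon\to0$ shows that $\Pi$ has order at most $r$ on $\Sigma'$.

*Step 3: the order is zero.* Suppose that the order is at most $r$ on $\Sigma'$, with $r\ge1$. Take $c_i$ as in (9), with $f\in C_c^\infty(D;\mathbb C)$ arbitrary. By (7), $\sum J(u_i,c_i)=0$. Equations (9)–(11) then give
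$$\operatorname{Re}\big\langle p_r,\Lambda^{-1}(-4\bar\partial f+\mathcal Q_rf)\big\rangle=0.$$

So $p_r$ solves a Vekua equation, and is continuous by elliptic regularity. By the similarity principle [14], it is locally a holomorphic function times a function without zeros. Hence the set of points near which $\Pi$ has order at most $r-1$ is open and closed in $\Sigma'$. It contains $\omega\cap\Sigma'$, so it is all of $\Sigma'$.

By induction, $\Pi u=\psi u$ with $\psi\in H^{1-m}$ vanishing on $\omega$. For $c_i$ supported in $D$, equation (10) becomes $\alpha(J(u_i,c_i))=\langle\psi,\operatorname{div}J(u_i,c_i)\rangle$. By (7), sums of these currents are dense among the fields compactly supported in $D$. A partition of unity concludes. ∎

## III. LIE BRACKETS OF GROWTH FIELDS

### A. Computation of the brackets

We identify a function with the corresponding multiple of the identity. The tensor $S=H-2A$ is traceless, and its zeros are the umbilics. For $\xi\in T_z\mathcal N$, define
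$$\sigma(\xi)=\operatorname{div}Y,\qquad\theta(\xi)=Lw+\operatorname{div}((S-a)Y).$$
By the Codazzi equation, $S+H=2(H-A)$ is divergence free. Hence
$$\theta(\xi)=-\operatorname{div}_XW-qw+(H-A-a):\nabla Y.$$
Thus $\sigma$ and $\theta$ involve only first derivatives of the $H^m$ maps $X,\nu,W,dX(Y)$. They are smooth 1-forms on $\mathcal N$ with values in $H^{m-1}(M)$. Set
$$\mathcal D_z=\{\mathbf n(u):u\in\mathcal U(\bar\omega)\},\qquad \mathcal D'_z=\{\xi:\sigma(\xi)=\theta(\xi)=0\text{ on }\Omega\}.$$

The space $\mathcal D_z\subset\mathcal D_z'$ consists of the velocities produced by steady signals. By Lemmas 4 and 5, $\theta|_\Omega$ maps the normal vectors onto $H^{m-1}(\Omega)$. The map $\sigma|_\Omega$ is also onto, and it vanishes on normal vectors. Therefore $\mathcal D$ and $\mathcal D'$ are smooth subbundles. Every divergence-free field $Y\in H^m$ is the tangential part of an element of $\mathcal D'_z$.

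Let $^\circ$ denote the symmetric traceless part. Given $w$ and $Y$, put $G=wY$ and $E=(\nabla w\otimes Y)^\circ$, and define
$$\begin{aligned}
P(w,Y)&=2\operatorname{div}\operatorname{div}E+\Delta\operatorname{div}G-\operatorname{div}((q+aH)G),\\
Q(w,Y)&=-S:E+(S+H):\nabla G,\\
B(Y_1,Y_2)&=\operatorname{div}(SY_1)\,Y_2-\operatorname{div}(SY_2)\,Y_1-S[Y_1,Y_2].
\end{aligned}$$

**Lemma 8.** *The bracket of two smooth normal fields $\mathbf n(w_1),\mathbf n(w_2)$ on $\mathcal N$ has tangential part $J(w_1,w_2)$. If $\xi_1,\xi_2$ are sections of $\mathcal D'$, then on $\Omega$*
$$\begin{aligned}
-\theta([\xi_1,\xi_2])&=P(w_1,Y_2)-P(w_2,Y_1)+\operatorname{div}B(Y_1,Y_2),\\
-\sigma([\xi_1,\xi_2])&=Q(w_1,Y_2)-Q(w_2,Y_1).
\end{aligned}\tag{13}$$

*Proof.* Let $\partial_w$ denote variation of $X$ in the direction $w\nu$. We recall that
$$\partial_w\nu=-dX(\nabla w),\qquad\partial_w\mathrm{vol}=wH\,\mathrm{vol},\qquad\partial_wA=-\nabla^2w-wA^2.$$
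The first formula proves the first assertion. The last gives
$$\partial_wS=2(\nabla^2w)^\circ-wHS. \tag{14}$$
The variation of $\Delta$ is the bracket between growth and diffusion of [1]. Including the variation of $q$, it reads
$$(\partial_wL)v=\nabla(wH)\cdot\nabla v-2\operatorname{div}(wA\nabla v)+a(\Delta w+|A|^2w)v.$$
For fixed functions $w_1,w_2$ and $J=J(w_1,w_2)$, it follows that
$$\partial_{w_1}(Lw_2\,\mathrm{vol})-\partial_{w_2}(Lw_1\,\mathrm{vol})=\operatorname{div}((S-a)J)\,\mathrm{vol}.$$

Let $\beta$ be one of the forms $\theta\,\mathrm{vol}$ and $\sigma\,\mathrm{vol}$. Both $\beta$ and its exterior derivative on the space of immersions are differential expressions, continuous in the $C^6$ topology. So we may compute $d\beta$ on smooth data. The preceding identity gives
$$d(\theta\,\mathrm{vol})(w_1\nu,w_2\nu)=0,\qquad d(\sigma\,\mathrm{vol})(w_1\nu,w_2\nu)=-(w_1Lw_2-w_2Lw_1)\mathrm{vol}.$$

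Write $\beta(Y)$ for $\beta(dX(Y))$, with $Y$ fixed on $M$. Since $\beta$ is equivariant under reparametrization, Cartan's formula gives
$$\begin{aligned}
d\beta(\xi_1,\xi_2)={}&d\beta(w_1\nu,w_2\nu)+\partial_{w_1}\beta(Y_2)-\partial_{w_2}\beta(Y_1)-\beta([Y_1,Y_2])\\
&+\mathcal L_{Y_1}(\beta(\xi_2))-\mathcal L_{Y_2}(\beta(\xi_1)).
\end{aligned}$$
For sections of $\mathcal D'$, the left side equals $-\beta([\xi_1,\xi_2])$ on $\Omega$, and the second line vanishes there. Also $\operatorname{div}Y_i=0$ and $Lw_i=-\operatorname{div}(SY_i)$ on $\Omega$. By (14),
$$\begin{aligned}
\partial_w(\theta(Y)\mathrm{vol})&=\operatorname{div}\big(2(\nabla^2w)^\circ Y-aHG\big)\mathrm{vol},\\
\partial_w(\sigma(Y)\mathrm{vol})&=\operatorname{div}(HG)\,\mathrm{vol}.
\end{aligned}$$
Finally, where $\operatorname{div}Y=0$,
$$\begin{aligned}
2\operatorname{div}((\nabla^2w)^\circ Y)&=2\operatorname{div}\operatorname{div}E+\Delta\operatorname{div}G-\operatorname{div}(qG+(Lw)Y),\\
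w\operatorname{div}(SY)+\operatorname{div}(HG)&=Q(w,Y).
\end{aligned}$$
Substitution gives (13). ∎

### B. The brackets generate all directions

**Theorem 9.** *Let $\mathcal O\subset\mathcal N$ be open and connected, and let $z_0\in\mathcal O$. The points reached from $z_0$ by finitely many integral arcs of local sections of $\mathcal D$, staying in $\mathcal O$, are dense in $\mathcal O$.*

*Proof.* Let $\mathcal C$ be the closure of this set of points in $\mathcal O$. Call a smooth vector field on an open subset of $\mathcal O$ *admissible* if each of its integral curves that meets $\mathcal C$ lies in $\mathcal C$. Sections of $\mathcal D$ are admissible. For $z\in\mathcal C$, let $\mathcal G_z$ be the closed span of the values of admissible fields at $z$.

By the Nagumo–Brezis theorem [17], a field $\xi$ is admissible exactly when, in charts,
$$\operatorname{dist}(z+t\xi(z),\mathcal C)=o(|t|)\quad\text{for every }z\in\mathcal C\text{ in its domain}.$$
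Compositions and commutators of flows then show that linear combinations and brackets of admissible fields are admissible. The condition is closed in $\xi(z)$, so a smooth field with values in $\mathcal G$ along $\mathcal C$ is admissible. Moreover, admissible flows carry admissible fields to admissible fields, and thus preserve $\mathcal G$.

It suffices to prove that $\mathcal G_z=T_z\mathcal N$ for all $z\in\mathcal C$. Indeed, constant fields in charts are then admissible, so $\mathcal C$ is open as well as closed. Fix $z\in\mathcal C$ and a continuous linear functional $\ell$ on $T_z\mathcal N$ that vanishes on $\mathcal G_z$.

*Step 1: brackets of $\mathcal D$ with $\mathcal D$.* By Lemma 5, $\ell(\mathbf n(u))=\langle\phi,Lu\rangle$, with $\phi$ vanishing on $\omega$. By Lemma 4,
$$\ell(\xi)=\langle\phi,\theta(\xi)\rangle+\alpha(Y)$$
for a continuous functional $\alpha$. Evaluate $\ell$ on the bracket of two sections of $\mathcal D$. Lemma 8 gives $\alpha(J(u,v))=0$ for all $u,v\in\mathcal U(\omega)$. By Proposition 7,
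$$\ell=\langle\phi,\theta\rangle+\langle\psi,\sigma\rangle,\qquad\phi,\psi\in H^{1-m},\quad\phi=\psi=0\text{ on }\omega. \tag{15}$$
This holds for every $z$ and $\ell$. Hence $\mathcal D'\subset\mathcal G$ along $\mathcal C$, and sections of $\mathcal D'$ are admissible.

*Step 2: brackets of $\mathcal D$ with $\mathcal D'$.* Work in a disc of Lemma 6, with $O\subset\omega$. Let $\nabla^\perp$ be the gradient rotated by a right angle. Take $u_i,c_i$ as in (8). For each $i$, bracket a section of $\mathcal D$ through $\mathbf n(u_i)$ with a section of $\mathcal D'$ whose tangential part at $z$ is $Y_i=\nabla^\perp c_i$. Then sum over $i$.

By (7), $\sum u_iY_i=0$. By (8), the tensor $E=\sum(\nabla u_i\otimes Y_i)^\circ$ can be any $\operatorname{Re}(e\,d\zeta^2)$ with $e\in C_c^\infty(D;\mathbb C)$. So (13) and (15) give
$$2\langle\phi,\operatorname{div}\operatorname{div}E\rangle=\langle\psi,S:E\rangle. \tag{16}$$
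Since
$$\Lambda\operatorname{div}\operatorname{div}E=4\operatorname{Re}\bar\partial(\Lambda^{-1}\bar\partial e),$$
we get $\bar\partial(\Lambda^{-1}\bar\partial\phi)\in H^{1-m}_{\rm loc}$. Two applications of elliptic regularity give $\phi\in H^{3-m}$. By continuity, (16) now holds for all symmetric traceless $E\in H^{m-1}$.

For $w,Y\in H^m$, each term of $P(w,Y)$ can now be paired with $\phi$, and each term of $Q(w,Y)$ with $\psi$. The terms containing $E$ cancel by (16). Thus
$$\langle\phi,P(w,Y)\rangle+\langle\psi,Q(w,Y)\rangle=\eta(wY),$$
where $\eta$ is a continuous functional on $H^m$ fields. The same brackets, with $c_i$ now chosen as in (7), give $\eta(\sum u_i\nabla^\perp c_i)=0$. These fields span a dense subspace, so $\eta=0$.

*Step 3: brackets of $\mathcal D'$ with $\mathcal D'$.* By Step 2 and (13),
$$\langle\phi,\operatorname{div}B(\nabla^\perp\chi_1,\nabla^\perp\chi_2)\rangle=0$$
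for all smooth functions $\chi_1,\chi_2$ on $\Sigma$.

In a chart, take $\varphi=\operatorname{Re}(\bar\vartheta\zeta)$ with $\vartheta\in\mathbb C$. Put $\chi_1=\chi e^{\tau\varphi}$ and $\chi_2=\tilde\chi e^{-\tau\varphi}$, where $\chi,\tilde\chi$ are test functions and $\tilde\chi=1$ near $\operatorname{supp}\chi$. Then $B$ is a cubic polynomial in $\tau$. The field $[Y_1,Y_2]=\nabla^\perp(Y_1\chi_2)$ has lower degree, so the coefficient of $\tau^3$ is
$$-2\chi\,S(\nabla\varphi,\nabla^\perp\varphi)\,\nabla^\perp\varphi.$$
Write the bilinear form $S$ as $\operatorname{Re}(\mathsf s\,d\zeta^2)$. We obtain
$$\operatorname{Im}(\mathsf s\,\vartheta^2)\operatorname{Im}(\vartheta\,\partial\phi)=0\qquad\text{for all }\vartheta\in\mathbb C.$$
The coefficients of $\vartheta^3$ and $\vartheta^2\bar\vartheta$ yield
$$\mathsf s\,d\phi=0. \tag{17}$$

*Step 4: surfaces with nondegenerate umbilics.* Let $\mathcal N^*\subset\mathcal N$ be the open set on which $S$ is transverse to the zero section of the symmetric traceless tensors. Suppose that $z\in\mathcal N^*$. There are finitely many umbilics, and their complement is connected. By (17), and since $\phi=0$ on $\omega$, the distribution $\phi$ is supported at the umbilics.

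Near one of them, write $\phi=p(\partial_1,\partial_2)\delta_0$. Suppose that $p\ne0$, and let $p_0(\xi_1,\xi_2)$ be its leading homogeneous part. The differentials of $\operatorname{Re}\mathsf s$ and $\operatorname{Im}\mathsf s$ are independent there. The terms of highest order in $\mathsf s\,\partial_1\phi=0$ then say that $\xi_1p_0$ has zero gradient, which is impossible. Hence $\phi=0$.

By (15), $\mathcal G$ thus contains all normal vectors along $\mathcal C\cap\mathcal N^*$. Smooth normal fields on $\mathcal O\cap\mathcal N^*$ are therefore admissible. Their brackets give
$$0=\langle\psi,\operatorname{div}J(1,v)\rangle=\langle\psi,\Delta v\rangle\qquad(v\in H^{m+1}).$$
So $\psi$ is constant, and therefore zero. We conclude that $\mathcal G_z=T_z\mathcal N$ on $\mathcal C\cap\mathcal N^*$.

*Step 5: arbitrary surfaces.* By Lemma 6, the traceless Hessians of elements of $\mathcal U(\omega)$ take all values at each point. By compactness, there are finitely many sections $\mathbf n(u_1),\dots,\mathbf n(u_N)$ of $\mathcal D$ near $z$ whose traceless Hessians span at every point of $M$.

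Let $z_t$, for small $t\in\mathbb R^N$, be obtained by composing their flows. By (14), the $C^1$ section $(x,t)\mapsto S_{z_t}(x)$ is transverse to zero. By parametric transversality, some $z_t$ lies in $\mathcal N^*$. Since these flows preserve $\mathcal G$, Step 4 gives $\mathcal G_z=T_z\mathcal N$. ∎

**Corollary 10.** *For the path of Theorem 1, there is a smooth path $\bar z=(\bar X,\bar\nu):[0,1]\to\mathcal N$, tangent to $\mathcal D$ and constant near $s=0$, with $\bar X(0)=X^0$ and $\|\bar X(s)-X^s\|_{C^k}<\delta/2$ for all $s$.*

*Proof.* Divide $[0,1]$ into short intervals. Cover the corresponding pieces of the lifted path by connected open sets $\mathcal O_j\subset\mathcal N$ of small diameter. During the $j$-th interval, use Theorem 9 to travel inside $\mathcal O_j$ to a point of $\mathcal O_j\cap\mathcal O_{j+1}$. During the last interval, stay at rest. Reparametrize each arc so that it is stationary near its endpoints. ∎

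## IV. RETURN TO THE REACTION-DIFFUSION EQUATION

We now show that (1) can follow $\bar z$ when it is run slowly. Primes denote derivatives in $s$. Let $\mathcal F\subset H^{m-1}$ be the space of functions vanishing on $\Omega$. Write $L(s)$ for the operator $L$ at $\bar z(s)$, and set
$$\bar z'=\mathbf n(\bar u),\qquad \bar f=-L(s)\bar u=-\theta(\bar z').$$
The paths $\bar u$ in $H^m$ and $\bar f$ in $\mathcal F$ are smooth, and vanish near $s=0$.

For a Hilbert space $\mathcal H$, let $\mathbb H(\mathcal H)=\{v\in H^1(0,1;\mathcal H):v(0)=0\}$. For $\gamma\ge1$, we use the norms
$$|v|_\gamma=\|e^{-\gamma s}v\|_{L^2(0,1;\mathcal H)},\qquad\|v\|_\gamma=|v'|_\gamma.$$
On $\mathbb H(\mathcal H)$ they satisfy $|v|_\gamma\le\gamma^{-1}\|v\|_\gamma$. Let $\mathbb U_\varepsilon$ be the space of $u\in\mathbb H(H^m)$ with $\varepsilon u'\in\mathbb H(H^{m-2})$, with the sum of these two norms.

### A. A uniform linear estimate

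**Lemma 11.** *For large $\gamma$ and small $\varepsilon$, the operator*
$$\mathbb U_\varepsilon\times\mathbb H(\mathcal F)\to\mathbb H(H^{m-2}),\qquad(u,f)\mapsto\varepsilon u'-L(s)u-f,$$
*has a right inverse bounded independently of $\gamma$ and $\varepsilon$.*

*Proof.* First fix $s$. Let $e_i$ be an orthonormal basis of eigenfunctions for the nonnegative eigenvalues of $L=L(s)$. There are finitely many of them. By unique continuation, they have a biorthogonal family $f_i\in C_c^\infty(\omega)$. Put $Ku=\kappa\sum\langle u,e_i\rangle f_i$, with $\kappa$ larger than all the eigenvalues.

Suppose that $\operatorname{Re}\lambda\ge0$ and $(\lambda-L+K)u=0$. Pairing with $e_i$ gives $\langle u,e_i\rangle=0$ for each $i$. Then $Ku=0$, and so $u=0$. By the Fredholm alternative, $\lambda-L+K:H^m\to H^{m-2}$ is invertible.

Its inverse is bounded uniformly in $\operatorname{Re}\lambda\ge0$. Indeed, $m$ is even, so $L$ is self-adjoint on $H^{m-2}$ for an equivalent scalar product. For large $|\lambda|$, the spectral theorem and a Neumann series give the bound.

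By compactness, we can choose finitely many such pairs $(L_j,K_j)$, with resolvent bounds $C_j$, and smooth functions $\chi_j(s)$ such that
$$\sum\chi_j^2=1,\qquad\|L(s)-L_j\|_{H^m\to H^{m-2}}\le\frac1{4C_j}\quad\text{on }\operatorname{supp}\chi_j.$$
Given $r\in\mathbb H(H^{m-2})$, solve
$$\varepsilon u_j'-(L_j-K_j)u_j=\chi_jr,\qquad u_j(0)=0.$$
The Laplace transform and Plancherel's theorem give $\|u_j\|_\gamma\le C_j\|\chi_jr\|_\gamma$, where the left norm is that of $\mathbb H(H^m)$. The equation then bounds $\varepsilon u_j'$ in $\mathbb H(H^{m-2})$.

Set $u=\sum\chi_ju_j$ and $f=-\sum\chi_jK_ju_j$. Then
$$\varepsilon u'-L(s)u-f-r=\sum\big(\varepsilon\chi_j'+\chi_j(L_j-L(s))\big)u_j.$$
By the Cauchy–Schwarz inequality, the right side has norm at most $(\frac14+C\gamma^{-1}+C\varepsilon)\|r\|_\gamma$. A Neumann series concludes. ∎

### B. Proof of Theorem 1

Let $\Theta$ be the local inverse of $F$ with $\Theta(0)=c$, and let $\dot\Theta$ be its derivative. Put
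$$\varepsilon=1/T,\qquad s=\varepsilon t,\qquad\rho=\Theta(\varepsilon u),\qquad h=\varepsilon\dot\Theta(\varepsilon u)f.$$
By (2), system (1) becomes
$$X'=u\nu,\qquad\varepsilon u'=L_zu+\varepsilon\mathcal R_\varepsilon(z,u)+f. \tag{18}$$
Here
$$\mathcal R_\varepsilon=b_1(\varepsilon u)Hu^2+b_2(\varepsilon u)u^2+b_3(\varepsilon u)|\nabla u|^2,$$
with smooth functions $b_i$. We extend $q$, $L_z$ and $\mathcal R_\varepsilon$ to pairs $z=(X,N)$ near $\mathcal N$ by setting $H=\operatorname{div}_XN$. Then $z\mapsto L_z\in\mathcal L(H^m,H^{m-2})$ is smooth, and $\mathcal R_\varepsilon$ is smooth with values in $H^{m-1}$.

To avoid a loss of derivatives, we solve instead
$$\begin{aligned}
z'-\mathbf v(z)\big((1-q)u-\varepsilon u'+\varepsilon\mathcal R_\varepsilon+f\big)&=0,\\
\varepsilon u'-L_zu-\varepsilon\mathcal R_\varepsilon-f&=0.
\end{aligned}\tag{19}$$
Near $\bar p=(\bar z,\bar u,\bar f)$, the left sides define a smooth map
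$$\Xi_\varepsilon:(\bar z+\mathbb H(\mathcal E))\times\mathbb U_\varepsilon\times\mathbb H(\mathcal F)\to L^2(0,1;\mathcal E)\times\mathbb H(H^{m-2}).$$
For fixed $\gamma$, we have $\Xi_\varepsilon(\bar p)=O(\varepsilon)$. Since $H^1(0,1)$ is an algebra, the second derivative of $\Xi_\varepsilon$ is bounded on a fixed ball around $\bar p$, uniformly in small $\varepsilon$.

Up to an operator of norm $O(\varepsilon)$, the differential $D\Xi_\varepsilon(\bar p)$ is
$$(z,u,f)\mapsto\big(z'-B_1(s)(z,u,f),\ \ \varepsilon u'-L(s)u-f-B_2(s)z\big).$$
The operators $B_1(s):\mathcal E\times H^m\times\mathcal F\to\mathcal E$ and $B_2(s):\mathcal E\to H^{m-2}$ are smooth in $s$ and independent of $\varepsilon$.

Without $B_1$, this operator is triangular, and Lemma 11 gives a right inverse bounded independently of $\gamma$ and $\varepsilon$. The term $B_1$ has norm $O(\gamma^{-1})$. Fix $\gamma$ large, and then take $\varepsilon$ small. We obtain a uniformly bounded right inverse $\mathcal I_\varepsilon$ of $D\Xi_\varepsilon(\bar p)$.

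The map $y\mapsto y-\Xi_\varepsilon(\bar p+\mathcal I_\varepsilon y)$ is then a contraction of a ball of radius $C\varepsilon$. Hence (19) has a solution with
$$\sup_s\big(\|z-\bar z\|_{\mathcal E}+\|u-\bar u\|_{H^m}+\|f-\bar f\|_{H^{m-1}}\big)\le C\varepsilon. \tag{20}$$

The first equation of (19) has the form $z'=\mathbf v(z)r(s)$, with $r\in L^2(0,1;H^{m-1})$. This time-dependent field is tangent to $\mathcal N$, and $z(0)\in\mathcal N$. By uniqueness for ordinary differential equations, $z(s)\in\mathcal N$ for all $s$. The second equation says that $r=(1-\Delta)u$. Therefore $z'=\mathbf n(u)$, and (18) holds.

We have obtained a solution of (1) with $X(0)=X^0$, $\rho(0)=c$ and
$$X\in C^1([0,T];H^m),\quad\rho\in C([0,T];H^m)\cap C^1([0,T];H^{m-2}),\quad h\in C([0,T];\mathcal F).$$
It is classical, and it is unique by Lemma 3. For large $T$, the estimates (3) follow from Corollary 10, (20) and Sobolev embedding. ∎

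## CONCLUSION

For a closed connected surface growing along its normal under assumption (2), the non-commutativity found in [1] is enough to follow every smooth deformation approximately, using a source in any small open set. The first brackets leave two scalar constraints outside the source, namely $\sigma=\theta=0$. Higher brackets remove both, through the traceless part of the second fundamental form. For curves, a conservation law rules out the same conclusion.

The proof uses a source that varies inside its patch and can take both signs, and it gives no explicit bound on the time $T_0$. It does not cover a single point source, or hypersurfaces of higher dimension.
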